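# Exact Minimax Regret of Contextual Learning With Start-Up Costs Under Chaotic Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator who does not know how weather and load evolve must learn from data when to commit generators. This paper determines the cost of that ignorance, measured against the best policy of an operator who knows the model. The context is a Markov chain on $[0,1]^d$ whose kernel expands Wasserstein distances by at most a given factor $\rho>1$. For every finite system with metric switching costs and unknown Lipschitz running costs, the minimax regret over $T$ periods is $(\mathcal E\,d\ln\rho+o(1))\,T/\ln T$. Here $\mathcal E$ is the largest expected distance between two independent, identically distributed states. For fleets with finitely many output levels, the formula holds with $\mathcal E=J\beta/4$ when there are $J$ identical units with start-up cost $\beta$, no operating constraints, and a unique, economical break-even output. With minimum up and down times, ramp limits and a reserve, the order is still $T/\ln T$ whenever start-ups are costly and a change of commitment causes a jump in the supply curve. We also find how the leading constant changes with an inaccurate prior or with smoother dynamics. It is attained by planning several schedules that repel one another and executing one at random.**

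***Index Terms*—Contextual learning, unit commitment, start-up costs, minimax regret, chaos, metrical task systems.**

## I. Introduction

Stochastic unit commitment (UC) needs a model of future load and renewable output, and a small microgrid may have none. Lee, Tekin, van der Schaar and Lee [1] proposed learning the schedule directly from contexts such as the weather. They observed that once the net load is revealed, the cost of every unchosen schedule can be computed too.

The objective in [1] is the long-run average cost. The regret bound there, however, is for a benchmark that optimizes one period at a time from the learner's own state. That benchmark never starts a unit whose start-up cost takes two periods to recover. The bound therefore leaves open the question that motivates the approach: how much is lost by not knowing the model?

Polynomial regret against the long-run optimum is known for continuous Markov decision processes whose transitions are regular in total variation [2], [3]. Sharp rates are also known for finite episodic problems with exogenous inputs [4], and for discounted problems with independent contexts [5]. These assumptions exclude a characteristic feature of weather: nearby states can have nearly deterministic futures that separate exponentially fast.

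Wasserstein-Lipschitz kernels allow this behavior. Their value functions can have Lipschitz constants exponential in the horizon [6], and finite-horizon regret can inherit that growth [7]. In forecasting, the method of analogues [8] yields a useful horizon that is only logarithmic in the length of the record [9]. These results do not determine the long-run cost of scheduling.

A separate literature gives the operator an exact forecast of the next $W$ periods [10]–[12]. There, averaging fixed-horizon plans loses at most a constant times $1/W$ per period [11], [12]. We obtain the leading constant in both problems, and it is the same geometric quantity. Table I compares the settings.

**TABLE I. Comparison With Related Work**

| Work | Uncertainty | Benchmark | Guarantee |
|---|---|---|---|
| [1] | Arbitrary contexts | One-period optimum | Polynomial regret |
| [2], [3] | Kernel regular in total variation | Long-run optimum | Polynomial regret |
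| [4] | Finite exogenous chain, episodic | Optimal policy | Square-root regret |
| [11], [12] | Forecast window $W$ | Offline optimum | $O(T/W)$ |
| This paper | Wasserstein-Lipschitz kernel, $\rho>1$ | Optimal informed policy | $T/\ln T$; exact constant for metric switching costs |

The contributions are as follows.

- For every finite metric of switching costs, we determine the minimax regret up to a factor $1+o(1)$. It equals the regret with a perfect forecast of $\ln T/(d\ln\rho)$ periods. Halving the regret per period therefore requires squaring the amount of data.
- We determine the worst-case value of side information. A prior with error $T^{-\alpha}$ changes the leading term only if $\alpha>1/d$. Knowing the dynamics up to a $C^r$ function divides it by $r$.
- For UC with finitely many output levels, we obtain the exact constant for identical unconstrained units with a unique, economical break-even output. For constrained fleets with costly start-ups and a commitment jump, we obtain the exact order. The hard instances satisfy the load assumption of [1], so that assumption cannot yield polynomial regret for the long-run objective.

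Section II gives the model and Section III the problem. Section IV presents the algorithm and the upper bound. Section V gives the matching results, and Section VI concludes. Proofs are in the appendices.

## II. System Model

Contexts lie in $[0,1]^d$ with the maximum norm. The system has a finite state set $\mathcal S$. Each state $s$ has a nonempty set $\mathcal S(s)$ of feasible successors and known transition costs $k(s,s')$.

In period $t$, the operator observes $x_t$, chooses $s_t\in\mathcal S(s_{t-1})$, and pays $k(s_{t-1},s_t)+C_t(s_t)$. It then observes the whole vector $C_t(\cdot)$, as in the virtual updates of [1]. Given the past, the law of $(C_t,x_{t+1})$ depends only on $x_t$. Write $c(s,x)$ for the conditional mean of $C_t(s)$ and $P$ for the kernel of the contexts. Both are unknown.

We assume that $P$ is *$\rho$-Lipschitz*:

$$\operatorname{Lip}(Pf)\le\rho\operatorname{Lip}(f)\quad\text{for all Lipschitz } f. \tag{1}$$

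Equivalently, $\mathcal W(P(\cdot|x),P(\cdot|x'))\le\rho\|x-x'\|$, where $\mathcal W$ is the 1-Wasserstein distance. The bounds $\rho>1$ and $L>0$ below are known. We consider two kinds of system.

*Metrical systems* [13]. Every transition is feasible, and $k=D$ is a metric on $\mathcal S$. The running costs are arbitrary subject to $|C_t|\le L$ and $\operatorname{Lip}c(s,\cdot)\le L$.

*Fleets.* There are $J$ units. Unit $j$ is either off, with output $p_j=0$, or on at one of finitely many equally spaced levels in $[p_j^{\min},p_j^{\max}]$. Its status is $u_j\in\{0,1\}$, and its fuel cost $f_j(p_j)$ is positive when it is on and zero otherwise. As in [1], the constraints are:

- minimum up and down times;
- ramp limits $|p_j(t)-p_j(t-1)|\le RR_j$;
- a spinning reserve $\sum_j u_j(p_j^{\max}-p_j)\ge SR$.

We assume that $p_j^{\min}>0$, and that neither $p_j^{\min}$ nor the level spacing exceeds $RR_j$. A state consists of a dispatch that meets the reserve, together with capped up-time and down-time counters. The integer $\tau$ bounds the caps and the number of levels. Start-up costs may depend on the down-time counter and are at least $\beta_{\min}>0$.

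Let $q=\sum_jp_j\le\bar q$ be the total output and $\omega$ the net load. The imbalance cost is

$$LSP\,(\omega-q)^++PCP\,(q-\omega)^+,$$

where $LSP>0$ and $PCP\ge0$ are the shedding and curtailment prices. We subtract its value at $q=0$, which does not affect regret. The conditional distribution function $F_x(y)$ of $\omega$ is unknown and $L$-Lipschitz in $x$ for each $y$. Then

$$c(s,x)=\sum_jf_j(p_j)+\int_0^{q}\big[(LSP+PCP)F_x(y)-LSP\big]\,dy,$$

so the running costs are again bounded, with Lipschitz means.

## III. Unit Commitment Problem

Let $V_t(s,x)$ be the least expected cost of periods $t,\dots,T$ given $s_{t-1}=s$ and $x_t=x$. The minimum is over all causal policies that know the model, and $V_{T+1}=0$. The regret of a learner is

$$R_T=\mathbb E\sum_{t=1}^T\big[k(s_{t-1},s_t)+C_t(s_t)\big]-V_1(s_0,x_1).$$

We study three kinds of side information, each with an exponent $\gamma$. Condition (1) holds in all three.

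- **(N)** There is no side information. Set $\gamma=1/d$.
- **(P)** The learner has a prior kernel $P_0$ with $\sup_x\mathcal W(P(\cdot|x),P_0(\cdot|x))\le T^{-\alpha}$. Set $\gamma=\max(\alpha,1/d)$.
- **(S)** The learner knows kernels $\Pi(\cdot|x,v)$ that are 1-Lipschitz in $v\in[0,1]$ for $\mathcal W$. The true kernel is $\Pi(\cdot|x,g(x))$ for an unknown $g$ with $\|g\|_{C^r}\le1$, where $r\ge1$ is an integer. Set $\gamma=r/d$.

The minimax regret $R_T^*$ is the infimum over randomized learners of the supremum of $R_T$ over models and initial conditions. In (P) and (S) we also take the worst case over the side information. Define

$$W_T=\frac{\gamma\ln T}{\ln\rho},\qquad \kappa_T=\frac{W_T}{T}\,R_T^*. \tag{2}$$

All limits are as $T\to\infty$ with the system fixed. The letter $C$ denotes constants independent of $T$.

A pseudometric $D$ on $\mathcal S$ is a *recovery metric* if

$$|V_t(s,x)-V_t(s',x)|\le D(s,s')$$

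for every model, horizon, period and context. In a metrical system, the switching metric has this property by the triangle inequality. The *energy* of $D$, a classical quantity of distance geometry [14], is

$$\mathcal E(D)=\max_\mu\sum_{s,s'}\mu(s)\mu(s')D(s,s'),$$

where $\mu$ ranges over probability distributions on $\mathcal S$.

For example, charging half of a start-up cost $\beta_j$ at each start and half at each stop changes total costs by $O(1)$. The resulting metric $\sum_j\frac{\beta_j}2|u_j-u_j'|$ has energy $\frac14\sum_j\beta_j$.

## IV. Repulsive Ensemble Learning

### A. Why the Schedules Should Repel One Another

A record of $T$ periods resolves contexts at scale about $T^{-1/d}$. An error of that size can grow to order one in $\ln T/(d\ln\rho)$ periods. The learner can plan over a block slightly shorter than this, but it cannot tell which state will be valuable at the end of the block.

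It therefore plans $K$ schedules together and rewards them for ending far apart. If the informed optimum were both cheap and far from all $K$ schedules, exchanging one of them for it would improve the plan. This exchange argument is related to local search for max-sum diversification [15].

### B. Algorithm Description

Fix a recovery metric $D$. An *ensemble* is a vector $\mathbf s\in\mathcal S^K$ whose coordinates, called copies, move feasibly and see the same contexts. A bar denotes an average over copies. With $n$ periods left in a block of length $W$, define

$$
\begin{aligned}
U_0(\mathbf s)&=-\frac1{K(K-1)}\sum_{i<i'}D(s^i,s^{i'}),\\
G_n(\mathbf s,x)&=\bar c(\mathbf s,x)+\int U_{n-1}(\mathbf s,x')\,P(dx'|x),\\
U_n(\mathbf s,x)&=\min_{\mathbf s'}\big\{\bar k(\mathbf s,\mathbf s')+G_n(\mathbf s',x)\big\}.
\end{aligned}\tag{3}
$$

Thus $U_W$ is the optimal value of the *ensemble objective*: the average block cost plus $U_0$ at the final ensemble.

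Algorithm 1 estimates $G_n$ on cubes of side $\delta$. It updates all states from each observation, as in [1], [4], and averages in batches, as in stage-based Q-learning [16]. Let $\hat U_0=U_0$, and obtain $\hat U_n$ from $\hat G_n$ by the last line of (3).

**Algorithm 1** (parameters $K,W,\delta,M$; all $\hat G_n$ start at zero)

1. At the start of each block, put all copies at the current state. Draw $I$ uniformly from $\{1,\dots,K\}$.
2. For $n=W,\dots,1$:
   - Observe the context and find its cube $z$.
   - Move the ensemble to a feasible $\mathbf s'$ minimizing $\bar k(\mathbf s,\mathbf s')+\hat G_n(\mathbf s',z)$. Execute copy $I$.
   - Observe $C_t$ and $x_{t+1}$. For every $\mathbf r\in\mathcal S^K$, record the target $\bar C_t(\mathbf r)+\hat U_{n-1}(\mathbf r,x_{t+1})$.
   - If $(n,z)$ has now had $M$ visits since its last update, replace $\hat G_n(\cdot,z)$ by the mean of those targets.

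### C. Regret Bound

The first result says that the unknown future costs at most about $\mathcal E(D)$ per block.

*Lemma 1:* Suppose a block starts at period $t\le T-W+1$, with context $x$ and all copies at $s$. If an ensemble policy is within $\Gamma$ of optimal for the ensemble objective, then a uniformly random copy satisfies

$$\mathbb E\big[\text{block cost}+V_{t+W}(s_{t+W-1},x_{t+W})\big]\le V_t(s,x)+\frac K{K-1}\mathcal E(D)+K\Gamma .$$

*Proof:* See Appendix A. ∎

*Theorem 1:* If $D$ is a recovery metric, then $\limsup\kappa_T\le\mathcal E(D)$ in each of (N), (P) and (S).

*Proof:* See Appendix B. ∎

*Remark 1:* The restriction $\rho>1$ matters. For $\rho\le1$, inequality (7) gives polynomial regret: take $W\asymp(T/\ln T)^{1/(3d+10)}$, $\delta=W^{-3}$ and $M\asymp W^6\ln T$ to get $R_T=O(T/W)$. We do not optimize this rate.

### D. Computational Complexity

In setting (N), Algorithm 1 comes within any prescribed factor above one of the constant in Theorem 1, with $K$ fixed. It uses $O(K|\mathcal S|^{2K})$ operations per period, independently of $T$. For a fleet this is exponential in $J$. The procedure for (P) and (S) aggregates many models, and we make no efficiency claim for it.

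## V. Minimax Regret

### A. Metric Switching Costs

*Theorem 2:* For every finite metrical system, every $d\ge1$, $\rho>1$ and $L>0$, and each of (N), (P) and (S),

$$R_T^*=\big(\mathcal E(D)+o(1)\big)\,\frac{\ln\rho}{\gamma}\,\frac{T}{\ln T}.$$

*Proof:* See Appendix C. ∎

The constant does not depend on $L$. The lower bound holds even when $c$ is known and costs are noiseless, so the difficulty lies entirely in the context dynamics.

### B. Fleets

A dispatch that meets the reserve is *$\lambda$-optimal* if it minimizes $\sum_jf_j(p_j)-\lambda q$ among such dispatches. A fleet has a *commitment jump* if, for some $\lambda^\circ\in(-PCP,LSP)$:

- the $\lambda^\circ$-optimal dispatches do not all have the same total output;
- any two of them with the same commitment have the same total output.

*Theorem 3:* The following hold in each of (N), (P) and (S).

1. For every fleet with a commitment jump,
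$$\beta_{\min}/4\le\liminf\kappa_T\le\limsup\kappa_T<\infty .$$
2. Consider $J$ identical units with constant start-up cost $\beta$ and $SR=0$. Suppose that $f(p)/p$ has a unique minimizing level, with minimum value below $LSP$. Then
$$J\beta/4\le\liminf\kappa_T\le\limsup\kappa_T\le J\beta/4+12J\tau c_{\max},$$
where $c_{\max}=\max_pf(p)+\max(LSP,PCP)\,p^{\max}$.
3. If, in addition, the up-time, down-time and ramp constraints never bind, then $\lim\kappa_T=J\beta/4$.

*Proof:* See Appendix D. ∎

### C. The Exchange Rate Between Data and Forecasts

Consider a metrical system with no contexts and an arbitrary fixed sequence of cost vectors bounded by $L$. In period $t$, the operator sees the vectors for periods $t,\dots,t+W-1$. Let $R_{T,W}$ be the minimax expected regret against the offline optimum.

*Proposition 1:* With $n_0=\lceil2\operatorname{diam}(D)/L\rceil$,

$$\frac{\mathcal E(D)}{W+3n_0}\le\liminf_{T\to\infty}\frac{R_{T,W}}T\le\limsup_{T\to\infty}\frac{R_{T,W}}T\le\frac{\mathcal E(D)}W .$$

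*Proof:* See Appendix E. ∎

By Theorem 2, the learner's data and side information are thus worth, to first order, a perfect forecast of $W_T$ periods.

## VI. Conclusion and Future Work

Under expanding Lipschitz dynamics and metric switching costs, the worst-case price of an unknown model is one energy $\mathcal E(D)$ per predictability horizon $W_T$. For the identical unconstrained units of Theorem 3, this is one quarter of the fleet's total start-up cost.

The exact constant for general constrained fleets remains open. The results are asymptotic, and the hard instances depend on $T$ and have atomic transition laws. They do not imply slow learning for kernels with uniformly smooth densities. An algorithm that attains the constant in time polynomial in $J$ would also be of interest.

## Appendix A: Proof of Lemma 1

Let $A_i$ and $s^i$ be the block cost and final state of copy $i$. Let $A_*$ and $s^*$ be those of the informed optimal policy, started from $(s,x)$ and run on the same contexts.

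Replace copy $i$ by the informed policy and leave the other trajectories unchanged. This gives a feasible causal ensemble policy, so it improves the objective by at most $\Gamma$:

$$\frac1K\mathbb E[A_i-A_*]+\frac1{K(K-1)}\sum_{i'\ne i}\mathbb E\big[D(s^*,s^{i'})-D(s^i,s^{i'})\big]\le\Gamma .$$

Summing over $i$ gives

$$\frac1K\sum_i\mathbb E\big[A_i+D(s^i,s^*)\big]\le\mathbb EA_*+\frac{\mathbb E\sum_{i,i'}D(s^i,s^{i'})}{K(K-1)}+K\Gamma .$$

The double sum is at most $K^2\mathcal E(D)$, by the definition of energy applied to the empirical distribution of the copies. To finish, use

$$V_{t+W}(s^i,x_{t+W})\le V_{t+W}(s^*,x_{t+W})+D(s^i,s^*)$$

and $\mathbb E[A_*+V_{t+W}(s^*,x_{t+W})]=V_t(s,x)$. ∎

## Appendix B: Proof of Theorem 1

The functions in (3) and their estimates are bounded by $CW$. Minimization over a set independent of $x$ does not increase a Lipschitz constant. So (1) and induction give, for $n\le W$,

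$$\operatorname{Lip}G_n,\ \operatorname{Lip}U_n\le C\Lambda,\qquad\Lambda=W\max(1,\rho)^W. \tag{4}$$

Suppose the ensemble acts greedily for estimates of $G_n$. Let $e_n$ be their largest error over ensembles at the context encountered with $n$ periods left. Each choice has Bellman excess at most $2e_n$, so the policy's suboptimality satisfies

$$\Gamma\le2\,\mathbb E\sum_{n=1}^We_n. \tag{5}$$

*Setting (N).* Write $e_n^b$ for this error in block $b$, with $e_0^b=0$. Given the earlier blocks, the policy in block $b$ is fixed, since table $n$ is updated only after its use.

For fixed $\mathbf r$, the quantities

$$\bar C_t(\mathbf r)+U_{n-1}(\mathbf r,x_{t+1})-G_n(\mathbf r,x_t)$$

at successive visits to $(n,z)$ are martingale differences bounded by $CW$. Apply Azuma's inequality and a union bound over ensembles, pairs $(n,z)$ and batch numbers. With probability at least $1-T^{-2}$, every completed batch has mean at most $CW\sqrt{\ln T/M}$ in absolute value.

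On this event, consider a visit to $(n,z)$ after its first batch. Its error is at most

$$CW\sqrt{\ln T/M}+C\Lambda\delta+\frac1M\sum_{b'}e_{n-1}^{b'},$$

where $b'$ ranges over the blocks in the preceding batch. Each batch is used for at most $M$ later visits. The first batches contain at most $M\delta^{-d}$ visits in total. Therefore

$$\sum_be_n^b\le\sum_be_{n-1}^b+C\frac TW\Big(\Lambda\delta+W\sqrt{\tfrac{\ln T}M}\Big)+CWM\delta^{-d}. \tag{6}$$

Iterate (6), apply (5) and Lemma 1, and telescope the values $V_t$ across blocks. An incomplete last block and the exceptional event contribute $O(W)$. We obtain

$$R_T\le\frac{K\mathcal E(D)}{K-1}\frac TW+C\Big(TW\Lambda\delta+TW^2\sqrt{\tfrac{\ln T}M}+W^3M\delta^{-d}\Big). \tag{7}$$

Fix $\zeta\in(0,1/2)$ and take

$$W=\lfloor(1-2\zeta)W_T\rfloor,\qquad\delta=1/\lceil T^{(1-\zeta)/d}\rceil,\qquad M=\lceil T^{\zeta/2}\rceil .$$

Then $\rho^W\delta\le T^{-\zeta/d}$, so the last term of (7) is $o(T/\ln T)$. Let $T\to\infty$, then $K\to\infty$ and $\zeta\to0$.

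*Settings (P) and (S).* In (P) with $\alpha\le1/d$, ignore the prior. Otherwise keep the same formula for $W$ and put $\delta=T^{-(1-\zeta)\gamma}$.

There is a finite set of kernels, of log-cardinality $O(T^{1-\zeta})$, containing a $P'$ with $\sup_x\mathcal W(P(\cdot|x),P'(\cdot|x))\le\delta$. In (P), take $\{P_0\}$. In (S), take a uniform $\delta$-net of the $C^r$ ball, whose log-cardinality is $O(\delta^{-d/r})$ [17]. Combine these kernels with a uniform $W^{-3}$-net of the mean costs, of log-cardinality $O(W^{3d})$.

Each of the resulting $N$ models defines an *expert*. In every block, the expert solves (3) for its model and follows a uniformly random copy. For the model closest to the truth, induction using (4) for the true functions gives

$$\|G_n'-G_n\|_\infty\le W(W^{-3}+C\Lambda\delta).$$

By (5), this expert has $\Gamma=o(1)$.

Group the blocks into rounds of $W$ blocks. At the start of each round, draw an expert by exponential weights and follow it. Afterwards, use the observed cost vectors to evaluate every expert on that round, each started from the learner's actual state at the start of the round. Losses have range $CW^2$, so the expected regret to a fixed expert's evaluated losses is $O(W\sqrt{T\ln N})=o(T/W)$ [18].

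Apply Lemma 1 to the closest expert in every round. Replacing its final state by the learner's changes $V$ by at most $\operatorname{diam}(D)$. These replacements total $O(T/W^2)$, and an incomplete round costs $O(W^2)$. Telescoping gives

$$R_T\le\Big(\frac K{K-1}\mathcal E(D)+o(1)\Big)\frac TW ,$$

and we conclude as before. ∎

## Appendix C: Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we build weather that carries a hidden symbol at a very small scale and then magnifies it. The construction is used again in Appendix D.

*The weather.* Fix $\rho'\in(1,\rho)$, a finite alphabet $\mathcal A$, a distribution $\mu$ on it, and a small $\varepsilon>0$. Identify a number $v$ with the point $(v,0,\dots,0)$. Let $\Phi$ act on the first coordinate by

$$v\mapsto\min\{\rho'v,\ \max(v,\tfrac12-v)\}$$

and fix the other coordinates. This map is $\rho'$-Lipschitz. It multiplies the first coordinate by $\rho'$ on $[0,v_0]$, where $v_0=1/(2+2\rho')<1/4$, and fixes it on $[1/4,1]$. Choose:

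- distinct *symbol points* $y_a\in(1/4,\rho'v_0)$, for $a\in\mathcal A$;
- the *rest point* $5/8$;
- a grid of $\lceil T^{1/d}\rceil^d$ *keys* in $[3/4,1]^d$, with spacing $h=1/(4\lceil T^{1/d}\rceil)$.

Take fixed Lipschitz cutoffs $\chi_a,\chi_{\rm rest},\chi_{\rm key}$ with values in $[0,1]$. They equal one at $y_a$, at the rest point, and on $[3/4,1]^d$, respectively. Their supports are disjoint and lie where the first coordinate exceeds $1/4$.

Give each key $z$ an independent symbol $\sigma(z)\sim\mu$. Let $W$ be the least integer with $\rho'^{-W}\le T^{-\gamma}/\ln T$, so that $W\sim\gamma\ln T/\ln\rho'$. Take a smooth $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$. Put

$$g(x)=\rho'^{-W}\sum_zy_{\sigma(z)}\,\psi\big((x-z)/h\big).$$

From $x$, the next context is:

- $g(x)$, with probability $\varepsilon\chi_{\rm key}(x)$;
- the rest point, with probability $\varepsilon\sum_a\chi_a(x)$;
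- a uniformly random key, with probability $\varepsilon\chi_{\rm rest}(x)$;
- $\Phi(x)$, otherwise.

All derivatives of $g$ of order at most $\gamma d$ tend uniformly to zero, and $\gamma d\ge1$. For a 1-Lipschitz $f$, the function $Pf$ is $f\circ\Phi$ plus $\varepsilon$ times a function with bounded Lipschitz constant. Hence (1) holds once $\varepsilon$ is small and $T$ is large.

The kernel has the form required in (S). It is also within $T^{-\gamma}$ of the kernel with $g=0$, which serves as the prior in (P). Neither kind of side information depends on $\sigma$.

Start at the rest point. The chain runs through *episodes*:

1. It stays at a random key $z$ for a geometric time.
2. It visits $y_a\rho'^{-W},\dots,y_a\rho'^{-1}$, where $a=\sigma(z)$.
3. It stays at $y_a$ for a geometric time.
4. It stays at the rest point for a geometric time.

Each geometric time has mean $1/\varepsilon$. The keys and durations are independent of $\sigma$. The expected number of episodes is $(1+o(1))T/W$, and so is $\varepsilon$ times the expected number of periods spent at keys.

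Call a key *fresh* if no earlier episode used it. There are at least $T$ keys and at most $T/W+1$ episodes. So the expected number of episodes with a repeated key is $O(T/W^2)$.

*The costs.* We use potential shaping [19]. Given functions $v_{\rm key},v_{\rm rest},v_a$ on $\mathcal S$, let $\bar v=\sum_a\mu(a)v_a$ and

$$c(\cdot,x)=\varepsilon\Big[\chi_{\rm key}(x)(v_{\rm key}-\bar v)+\sum_a\chi_a(x)(v_a-v_{\rm rest})+\chi_{\rm rest}(x)(v_{\rm rest}-v_{\rm key})\Big]. \tag{8}$$

This cost does not depend on $\sigma$. Its size and Lipschitz constant are $O(\varepsilon)$, so it is admissible for small $\varepsilon$.

Let $v(\cdot,x)$ be $v_{\rm key}$ at keys, $v_a$ in phases 2 and 3 of an episode with symbol $a$, and $v_{\rm rest}$ at rest. Given $\sigma$ and the past, $c(s,x_t)$ equals the expectation of $v(s,x_t)-v(s,x_{t+1})$, except at keys. There it exceeds that expectation by $\varepsilon[v_{\sigma(x_t)}(s)-\bar v(s)]$. Summation by parts gives, for every causal schedule, whether or not it knows $\sigma$,

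$$
\begin{aligned}
\mathbb E\sum_tc(s_t,x_t)={}&\mathbb E\sum_t\big[v(s_t,x_t)-v(s_{t-1},x_t)\big]\\
&+\varepsilon\,\mathbb E\sum_{t:\,x_t\text{ a key}}\big[v_{\sigma(x_t)}(s_t)-\bar v(s_t)\big]+O(1).
\end{aligned}\tag{9}
$$

Expectations include the draw of $\sigma$. At a fresh key, a learner's observations are independent of that key's symbol. Thus, for every learner, the second term of (9) is $O(T/W^2)$.

*The lower bound.* Take $\mathcal A=\mathcal S$ and let $\mu$ attain $\mathcal E(D)$. Fix a state $o$ and set

$$v_{\rm key}=-D(o,\cdot),\qquad v_{\rm rest}=D(o,\cdot),\qquad v_a=D(a,\cdot).$$

Each of these is 1-Lipschitz for $D$. Hence

$$D(s_{t-1},s_t)+v(s_t,x_t)-v(s_{t-1},x_t)\ge0, \tag{10}$$

and every learner has expected total cost at least $-o(T/W)$.

An informed operator moves from $o$ to $\sigma(z)$ on reaching key $z$, and returns to $o$ on reaching the rest point. After its initial move to $o$, this makes (10) an equality in every period. At a key, the summand in the second term of (9) is $-\sum_a\mu(a)D(a,\sigma(z))$, whose mean is $-\mathcal E(D)$. Its expected total cost is therefore $-(\mathcal E(D)+o(1))T/W$.

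The regret averaged over $\sigma$ is at least $(\mathcal E(D)-o(1))T/W$, so the same holds for some $\sigma$. Letting $\rho'\uparrow\rho$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Upper bounds.* To bound $V_t(s,x)-V_t(s',x)$, start at $s$ and pursue a simulated optimal trajectory from $s'$, called the *target*. The pursuit proceeds in rounds.

1. Start every unit as soon as allowed, ramp down to minimum output, and wait until all counters are capped. This takes at most $3\tau$ periods and never reduces the reserve.
2. From then on, call a unit *spare* until the target first has it on. Keep spare units at minimum output. Every other unit copies the target's stops and subsequent starts. While on, it takes the highest reachable level not exceeding the target's.
3. Choose uniformly one of the next $2J$ windows of $\tau$ periods. In its first period, stop all units that are still spare. If the target starts one of these units during the window, begin a new round at that moment.

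These moves are feasible. A copying unit never produces more than the target, so it can follow a decrease or a stop. It also offers at least the target's reserve, and the target obtains no reserve from spare units.

If step 3 is not interrupted, the stopped units have the target's counters at the end of the window. All other outputs and counters agree within another $\tau$ periods, and the pursuer then copies the target.

Each unit ceases to be spare in at most one window, and the target is independent of the random choice. So each round succeeds with conditional probability at least $1/2$. The expected merging time is at most $(4J+8)\tau$. Costs per period are bounded, so $B\,\mathbf 1\{s\ne s'\}$ is a recovery metric for some finite $B$. Theorem 1 gives the upper bound in part 1.

For part 2, charge $\beta/2$ per switch and pursue each unit separately, using two windows. Modify step 1 so that an off unit starts only when the target has it on. Within $2\tau$ periods, it has either started or merged. A round then takes at most $6\tau$ periods, so the expected merging time of each unit is at most $12\tau$.

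Every switch now moves a unit to the target's current status. Its number of switches thus exceeds the target's by at most $|u_j-u_j'|$. An unmerged unit adds at most $c_{\max}$ to the running cost per period. Therefore

$$\tfrac\beta2\|u-u'\|_1+12J\tau c_{\max}\mathbf 1\{s\ne s'\}$$

is a recovery metric, with energy at most $J\beta/4+12J\tau c_{\max}$. In part 3 the target can be copied immediately, so the second term is absent.

*Lower bounds.* Let the net load be $\bar q$ with probability $(\lambda(x)+PCP)/(LSP+PCP)$, and zero otherwise. The imbalance cost then has mean $-\lambda(x)q$. We will take $\lambda=\lambda^\circ+\eta$ with $\eta$ small. Up to a constant, the mean cost of a period is

$$e(s_{t-1},s_t)-\eta(x_t)q(s_t).$$

Here $e\ge0$ is the start-up cost plus the excess of $\sum_jf_j-\lambda^\circ q$ over its minimum.

Let $Z$ consist of the $\lambda^\circ$-optimal dispatches with all counters capped. Staying at a state of $Z$ has zero $e$-cost. Let $\Delta(z,z')$ be the least $e$-cost of a path between two such states; it is finite by the pursuit argument.

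The *ascent* of a sequence of states is the sum of the increases of $q$ along it. Let $\theta^\circ$ be the least ratio of $\Delta$-cost to ascent among cycles in $Z$ with positive ascent. A simple cycle attains the minimum. A change of $q$ within $Z$ requires a change of commitment, so $\theta^\circ>0$.

Split a minimizing cycle into $\nu$ ascending and $\nu$ descending runs, and let $H$ be its ascent. Each run switches some unit, and half of all switches in a cycle are starts. Thus

$$\theta^\circ H\ge\nu\beta_{\min}. \tag{11}$$

Fix $\zeta\in(0,1)$ and put $\theta=(1-\zeta)\theta^\circ$. Use the weather of Appendix C with a fair symbol in $\{0,1\}$ and

$$v_{\rm key}=v_1=-\theta q,\qquad v_{\rm rest}=v_0=0.$$

Then (8) equals $-\eta q$, where $\eta=\varepsilon\theta(\chi_{\rm key}/2+\chi_1-\chi_{\rm rest})$. For small $\varepsilon$, the load law is admissible. In the rest of this proof, $C$ is also independent of $\varepsilon$ and $\zeta$.

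Consider any learner. Let $E$ be its total $e$-cost. Let $z_t$ be the last state of $Z$ it has visited, chosen arbitrarily before the first visit, and let $A$ be the ascent of $(z_t)$. Closing this sequence into a cycle shows that $E\ge\theta^\circ A-C$.

A period spent outside $Z$ either has $e$-cost bounded away from zero, or lies within $\tau$ periods of a switch or of the beginning. There are at most $2E/\beta_{\min}+J$ switches. Hence at most $C(E+1)$ periods are spent outside $Z$. Since $|\eta|\le\varepsilon\theta$, for small $\varepsilon$,

$$\Big|\sum_t\eta(x_t)\big(q(s_t)-q(z_t)\big)\Big|\le\zeta(E+1).$$

Applying (9) to $(z_t)$ gives $-\mathbb E\sum_t\eta(x_t)q(z_t)\ge-\theta\,\mathbb EA-o(T/W)$. The learner's expected cost is therefore at least

$$\mathbb E\big[(1-\zeta)E-\theta A\big]-o(T/W)\ge-o(T/W).$$

The informed operator first moves to the beginning of an ascending run of the minimizing cycle. In an episode with symbol 1, it performs the next ascending run on reaching the key, and the next descending run on reaching the rest point. In an episode with symbol 0, it stays still.

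First treat the runs as instantaneous, and let $A_*$ be their total ascent. Half of the episodes have symbol 1 in expectation, so

$$\mathbb EA_*=\Big(\frac H{2\nu}+o(1)\Big)\frac TW .$$

The $e$-cost is $\theta^\circ A_*+O(1)$, and the first term of (9) is $-\theta\,\mathbb EA_*$.

At a fresh key, let $w$ be the height of the next ascending run. The episode has expected ascent $w/2$, and it contributes $-\theta w/4$ in expectation to the second term of (9). That term therefore totals $-\frac\theta2\mathbb EA_*+o(T/W)$.

Actual runs take a bounded number of periods, and any backlog is cleared during phase 2. Executing them changes the cost by at most $C\varepsilon$ per episode. The regret is consequently at least

$$\Big[\Big(\frac{3\theta}2-\theta^\circ\Big)\frac H{2\nu}-C\varepsilon-o(1)\Big]\frac TW .$$

Let $T\to\infty$, then $\varepsilon\to0$, $\zeta\to0$ and $\rho'\uparrow\rho$. This gives

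$$\liminf\kappa_T\ge\theta^\circ H/(4\nu),$$

which proves part 1 by (11).

For parts 2 and 3, take $\lambda^\circ=f(p^\circ)/p^\circ$, where $p^\circ$ is the minimizing level. In $Z$, each unit is either off or at $p^\circ$, and $e$ is additive over units. Let $\beta'\ge\beta$ be the least $e$-cost of one unit's round trip between these two states. Every cycle costs at least $\beta'/p^\circ$ per unit of ascent. The cycle between all off and all on attains this ratio, with $\nu=1$ and $\theta^\circ H=J\beta'$. Hence $\liminf\kappa_T\ge J\beta/4$. ∎

## Appendix E: Proof of Proposition 1

The operator can solve the ensemble problem exactly on each visible block. The proof of Lemma 1 applies with $\Gamma=0$ and with $V_t$ the offline cost-to-go. Letting $K\to\infty$ gives the upper bound.

For the lower bound, use the functions $v_{\rm rest},v_{\rm key},v_a,\bar v$ from the last part of Appendix C. In each episode, draw an independent symbol $a\sim\mu$ and let a potential evolve as follows.

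1. It moves linearly from $v_{\rm rest}$ to $v_{\rm key}$, and then to $\bar v$, taking $n_0$ periods for each move.
2. It jumps to $v_a$ after the first of $W$ periods of zero cost.
3. After those $W$ periods, it moves linearly back to $v_{\rm rest}$ in $n_0$ periods.

During the linear moves, the running cost is the current potential minus the next one, which is bounded by $L$. Every potential is 1-Lipschitz for $D$, so (10) holds.

Summation by parts shows that the total cost is, up to $O(1)$, the sum of the terms (10) plus one term $v_a(s)-\bar v(s)$ per episode. Here $s$ is the state chosen in the first zero-cost period. At that time the forecast window does not reveal $a$, so the term has mean zero for every online algorithm.

An offline schedule moves to $a$ when the potential is $v_{\rm key}$, and back to $o$ when it is $v_{\rm rest}$. It makes (10) an equality and gains $\mathcal E(D)$ in expectation per episode of $W+3n_0$ periods. ∎

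## References

[1] H.-S. Lee, C. Tekin, M. van der Schaar, and J.-W. Lee, "Adaptive contextual learning for unit commitment in microgrids with renewable energy sources," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 4, 2018.

[2] R. Ortner and D. Ryabko, "Online regret bounds for undiscounted continuous reinforcement learning," in *Proc. NIPS*, 2012.

[3] A. Kar and R. Singh, "Provably adaptive average reward reinforcement learning for metric spaces," arXiv:2410.19919, 2024.

[4] D. Maran, D. Salaorni, and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862, 2026.

[5] C. Pla, H. Richard, M. Abeille, and V. Perchet, "Minimax PAC bounds for learning in exogenous contextual MDPs," arXiv:2606.25170, 2026.

[6] K. Asadi, D. Misra, and M. L. Littman, "Lipschitz continuity in model-based reinforcement learning," in *Proc. ICML*, 2018.

[7] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "No-regret reinforcement learning in smooth MDPs," in *Proc. ICML*, 2024.

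[8] E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmos. Sci.*, vol. 26, 1969.

[9] F. Cecconi, M. Cencini, M. Falcioni, and A. Vulpiani, "Predicting the future from the past: An old problem from a modern perspective," *Amer. J. Phys.*, vol. 80, 2012.

[10] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin, "Online energy generation scheduling for microgrids with intermittent energy sources and co-generation," in *Proc. ACM SIGMETRICS*, 2013.

[11] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Comput. Conf.*, 2012.

[12] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew, "Online convex optimization using predictions," in *Proc. ACM SIGMETRICS*, 2015.

[13] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

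[14] G. Björck, "Distributions of positive mass, which maximize a certain generalized energy integral," *Ark. Mat.*, vol. 3, 1956.

[15] A. Borodin, H. C. Lee, and Y. Ye, "Max-sum diversification, monotone submodular functions and dynamic updates," in *Proc. ACM PODS*, 2012.

[16] Z. Zhang, Y. Zhou, and X. Ji, "Almost optimal model-free reinforcement learning via reference-advantage decomposition," in *Proc. NeurIPS*, 2020.

[17] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, 1959.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[19] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.
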